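# Pivotal Estimation of Nonparametric Functions via Quasi-Range LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed design with compatibility constant $\kappa$, Belloni, Chernozhukov and Wang bound the prediction error of $\sqrt{\text{LASSO}}$ by a multiple of $\sigma\sqrt{s\log p/n}/\kappa$. We show that for bounded regressors, and up to logarithmic factors, $\sigma$ can be replaced by a tail scale of the errors. This scale is at most of order $\sigma$, and it can be polynomially smaller or zero. The estimator is one linear program whose penalty level does not depend on the error law. That law is arbitrary, and the design need not satisfy any small-ball or sparse eigenvalue condition.

We obtain exact recovery under finitely supported noise, the square of the usual rate under uniform noise, and consistency under Cauchy noise for sparsity up to about $n^{2/3}$. The rates are minimax up to logarithms for symmetric log-concave errors. For exponential and Student errors they change form at $s=\sqrt n$, and we prove matching lower bounds for $\ell_1$-penalized convex estimators. A second step guarantees that the $\sqrt{\text{LASSO}}$ bound is also retained, up to a constant, under its original assumptions.

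## 1. Introduction

Suppose that we observe
$$y_i=f(z_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $z_i$ are fixed and the errors are i.i.d. with unknown law $F$. The function $f$ is approximated by $s$ out of $p$ regressors $x_i=P(z_i)$, with coefficient vector $\beta_0$. Write $\mathbb E_n$ for the average over $i$, $\widehat Q(\beta)=\mathbb E_n[(y_i-x_i'\beta)^2]$ and $\|\delta\|_{2,n}^2=\mathbb E_n[(x_i'\delta)^2]$.

Belloni, Chernozhukov and Wang [5] study the $\sqrt{\text{LASSO}}$ estimator $\widetilde\beta$, which minimizes $\widehat Q(\beta)^{1/2}+(\lambda_0/n)\|\beta\|_1$. Let $c>1$ and $\bar c=(c+1)/(c-1)$, and suppose that $\lambda_0/n$ is at least $c$ times the sup-norm of the score at $\beta_0$. With $\kappa_{\bar c}$ as in Section 2.1, their Theorems 4 and 5 state that if $\varrho=\lambda_0\sqrt s/(n\kappa_{\bar c})<1$, then
$$\|\widetilde\beta-\beta_0\|_{2,n}\le \frac{2(1+1/c)\varrho}{1-\varrho^2}\,\widehat Q(\beta_0)^{1/2},\qquad 
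\|\widetilde\beta-\beta_0\|_1\le\frac{(1+\bar c)\sqrt s}{\kappa_{\bar c}}\|\widetilde\beta-\beta_0\|_{2,n}. \tag{1.2}$$
This gives the rate $\sigma\sqrt{s\log p/n}$ without knowledge of $\sigma^2=\operatorname{Var}(e_i)$.

Later work obtained sharp oracle inequalities [22, 23], replaced $\log p$ by $\log(p/s)$ [3, 10], and added robustness [17]. Quantile and Wilcoxon rank versions of LASSO [4, 24] replace $\sigma$ by another constant depending on $F$, under further conditions on the design or on $s$. None of these bounds improves on the power $\sqrt{s/n}$.

Faster rates are known in other settings. For uniform noise and random designs they appear in [14, 26]. Adaptation to an unknown error law, with the Hellinger modulus [11] as benchmark, is studied for location in [8, 25] and for regression without sparsity in [7]; see also [16]. The $\rho$-estimators of [1] apply very generally but do not come with a polynomial-time algorithm. We know of no polynomial-time method that obtains such rates for sparse regression on a fixed bounded design under compatibility alone.

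We propose the *quasi-range LASSO*
$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p} D(y-X\beta)+\lambda\|\beta\|_1,\qquad D(u)=\sum_{k=1}^n\frac{u_{(k)}-u_{(n+1-k)}}{\sqrt k}, \tag{1.3}$$
where $u_{(1)}\ge\dots\ge u_{(n)}$. The loss is a rank dispersion in the sense of Jaeckel [15]. The use of ranks to make the penalty level pivotal follows [24].

The paper has three sets of results. The first is the main theorem, Theorem 2, which replaces $\widehat Q(\beta_0)^{1/2}$ in (1.2) by a tail scale of the errors, together with its refinement, Theorem 3. The table lists consequences for exactly sparse $f$, bounded regressors, $\kappa$ bounded below and $p$ polynomial in $n$. Logarithms are omitted, and $\omega_F$ is the Hellinger modulus.

| Error law | Bound (1.2) | This paper |
|---|---|---|
| finite support | $\sqrt{s/n}$ | $0$ |
| uniform | $\sqrt{s/n}$ | $s/n$ |
| symmetric log-concave | $\sigma\sqrt{s/n}$ | $\omega_F(\sqrt{s/n})$ |
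| exponential | $\sqrt{s/n}$ | $\min\{\sqrt{s/n},\,s^{3/2}/n\}$ |
| Student $t(\nu)$, $\nu<2$ | $n^{1/\nu-1/2}\sqrt{s/n}$ | $\sqrt{s/n}+(s^2/n)^{1/\nu}/\sqrt s$ |

The second set consists of lower bounds. The second and third rows are minimax even when $F$ is known. The new terms in the last two rows are not Hellinger rates. They arise because compatibility allows $x_i'\delta$ to concentrate on few observations, and we show that $\ell_1$-penalized convex estimators cannot avoid them.

The fast rates have a cost. They lose powers of $\log n$, depend on $\max|x_{ij}|$, and measure approximation error in the sup-norm. Our third result is therefore a second-step estimator of $f$ that attains the smaller of two bounds: that of [5], and the new one plus a term $\sigma/\sqrt n$ for the intercept.

Below, $C,C_1,c_0$ denote positive universal constants, and $C,c_0$ may change from line to line. A subscript $F$ or $\nu$ indicates dependence on that parameter. We write $\mathbb P_n$ for the fraction of indices $i\le n$ with a given property, $\langle u,v\rangle_n=\mathbb E_n[u_iv_i]$ and $\|u\|_n^2=\langle u,u\rangle_n$.

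## 2. Nonparametric Regression Model

**Condition AS.** The data obey (1.1) with i.i.d. errors of arbitrary law $F$, and
$$f_i:=f(z_i)=\mu+x_i'\beta_0+r_i .$$
The vector $\beta_0$ vanishes outside a set $T$ with $s=|T|\ge1$. The regressors satisfy $\mathbb E_n[x_{ij}]=0$ and $\mathbb E_n[x_{ij}^2]=1$.

Any such decomposition of $f$ may be used. Put $B=\max_{i,j}|x_{ij}|\ge1$ and $c_\infty=\max_i|r_i|$. The intercept $\mu$ is not identified without a centering of $F$, and we estimate it only in Section 4.3.

Let $F_t$ be the law of $e_1+t$. Define
$$H^2(t)=\int\big(\sqrt{dF_t}-\sqrt{dF}\big)^2,\qquad \omega_F(u)=\sup\{t\ge0:H(t)\le u\}.$$

### 2.1. Conditions on the Gram Matrix

As in [5], let
$$\kappa_{\bar c}=\min\big\{\sqrt s\,\|\delta\|_{2,n}/\|\delta_T\|_1:\ \|\delta_{T^c}\|_1\le\bar c\|\delta_T\|_1,\ \delta\ne0\big\}.$$
We assume $\kappa:=\kappa_3>0$ and set $L=\sqrt s/\kappa$. Taking a coordinate vector for $\delta$ shows that $L\ge1$. The Gram matrix enters the upper bounds only through
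$$\|\beta_0\|_1-\|\beta_0+\delta\|_1\le \tfrac32\big(\|\delta_T\|_1-\tfrac13\|\delta_{T^c}\|_1\big)-\tfrac12\|\delta\|_1\le\tfrac32L\|\delta\|_{2,n}-\tfrac12\|\delta\|_1, \tag{2.1}$$
which holds for all $\delta$.

In particular, trigonometric dictionaries are allowed. There $x_i'\delta$ can be a Dirichlet kernel, whose energy lies on about $n/s$ observations, so small-ball conditions fail.

## 3. Pivotal Penalty Level

The second step will use half-samples. We therefore let $I$ be a uniformly random subset of $\{1,\dots,n\}$ of fixed size $N\ge n/3$, independent of the errors. We compute (1.3) from the residuals indexed by $I$, with $N$ in place of $n$ in the definition of $D$. The main case is $N=n$. Errors of estimation are always measured on all $n$ design points.

Write $e_i=F^{-1}(U_i)$ with i.i.d. uniform $U_i$. List $I$ as $i_1,\dots,i_N$ in decreasing order of $U_i$, so that $e_{(k)}=e_{i_k}$. We have
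$$D(u)=\sum_{k=1}^Na_ku_{(k)},\qquad a_k=k^{-1/2}-(N+1-k)^{-1/2}.$$
The $a_k$ decrease and sum to zero, so $D$ is convex and unchanged by adding a constant to $u$. Its maximal score at the error vector is
$$\Lambda=\Big\|\sum_{k=1}^Na_kx_{i_k}\Big\|_\infty .$$
Since $(i_1,\dots,i_N)$ is a uniform sample without replacement, the law of $\Lambda$ is the same for every $F$.

Fix $\alpha\in[1/n,1/4)$ and set
$$\ell=\log(en),\qquad \ell_p=\log(8pn^3/\alpha),\qquad \lambda=12B\sqrt{\ell\,\ell_p}. \tag{3.1}$$

**Theorem 1 (Coverage of the Penalty Level).** *For every $F$, we have $\lambda\ge4\Lambda$ with probability at least $1-\alpha$.*

## 4. Finite-Sample Analysis

Throughout, $\lambda$ is given by (3.1), and
$$h=\|\widehat\beta-\beta_0\|_{2,n},\qquad\rho=\frac B\kappa\sqrt{\frac{s\,\ell_p}{n}},\qquad \zeta=\rho\vee H(2c_\infty).$$
Thus $\zeta=\rho$ in the exactly sparse case. Let $\mathcal A$ be the intersection of the events in Theorem 1 and in Lemmas 1 and 2 of Appendix A. Then $P(\mathcal A)\ge1-4\alpha$.

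### 4.1. Finite-Sample Bounds on the Estimation Error

For $k\le m\le N/2$, define the two-sided gap and the *tail scale*
$$g_{k,m}=(e_{(k)}-e_{(2m)})\vee(e_{(N+1-2m)}-e_{(N+1-k)}),\qquad \sigma_m=\frac{\sqrt n}{m}\max_{k\le m}\sqrt k\,g_{k,m}.$$

**Theorem 2 (Main Bound).** *Under Condition AS, on $\mathcal A$, every integer $m$ with $C_1n\ell^2\zeta^2\le m\le N/2$ satisfies*
$$\|\widehat\beta-\beta_0\|_{2,n}\le C\ell^{3/2}\zeta\,\sigma_m+16\sqrt\ell\,c_\infty . \tag{4.1}$$
*If $r=0$, then also $\|\widehat\beta-\beta_0\|_1\le6L\|\widehat\beta-\beta_0\|_{2,n}$.*

The estimator does not depend on $m$, so (4.1) holds for the best $m$. For $m=\lfloor N/4\rfloor$ we have $\sqrt k\,g_{k,m}\le2(\sum_ie_i^2)^{1/2}$, and hence $\sigma_m\le C\|e\|_n$. This choice gives back the rate in (1.2) up to $B$ and logarithms. Smaller $m$ can do much better.

**Corollary 1 (Bounded Errors).** *Let $F$ have a density on a bounded interval that is of bounded variation and bounded away from zero. If $\ell\zeta\le c_0$, then on $\mathcal A$,*
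$$h\le C_F\,\ell^{5/2}(\rho^2+c_\infty).$$

For example, take $z_i=i/n$ and the sines and cosines of frequencies below $n/2$. Then $B\le\sqrt2$ and $\kappa=1$. For a periodic Hölder function of order $a$, Jackson's theorem gives $c_\infty\lesssim s^{-a}$. So $f-\mu$ is estimated at the rate $n^{-a/(a+1)}$ up to logarithms, whereas (1.2) gives $n^{-a/(2a+1)}$.

**Corollary 2 (Symmetric Log-Concave Errors).** *Let $F$ have a symmetric log-concave density. If $\ell\zeta\le c_0$, then on $\mathcal A$,*
$$h\le C\ell^3\big(\omega_F(\rho)+c_\infty\big).$$

The next theorem allows us to ignore very large errors, or one of the two tails. Put $M=14BL\zeta/\rho$ and
$$\sigma_m(t)=\frac{\sqrt n}{m}\max_{k\le m}\sqrt k\,\min\{g_{k,m},\,t\vee g_{m,m}\},$$
$$\sigma_m^\circ=\sqrt{n/m}\,\min\{e_{(m)}-e_{(2m)},\ e_{(N+1-2m)}-e_{(N+1-m)}\}.$$

**Theorem 3 (Truncated and One-Sided Scales).** *In the setting of Theorem 2:*

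*(a) the bound (4.1) holds with $\sigma_m(Mh)$ in place of $\sigma_m$;*

*(b) if $m\ge C_1n\ell^3\zeta^2M^2$, it also holds with $\sigma_m^\circ$ in place of $\sigma_m$.*

For standard exponential errors, Lemma 2 gives $\sigma^\circ_m\le C\sqrt{m/n}$ when $\ell\le m\le N/4$. If $r=0$ and $\ell^{3/2}M\rho\le c_0$, part (b) then yields $h\le C\ell^3M\rho^2$. Together with Theorem 2, this is the fourth row of the table.

### 4.2. Lower Bounds

Let $\phi_{\min}(2s)$ be the minimum of $\|\delta\|_{2,n}^2/\|\delta\|_2^2$ over $2s$-sparse $\delta\ne0$.

**Theorem 4 (Lower Bound for All Estimators).** *Let $F$ be known and have a log-concave density. Suppose $\mu=0$, $r=0$, $p\ge64s$ and $s\log(p/s)\le n/2$. For every estimator $\check\beta$ there is an $s$-sparse $\beta_0$ such that, with probability at least $1/4$,*
$$\|\check\beta-\beta_0\|_{2,n}\ge\frac{c_0\sqrt{\phi_{\min}(2s)}}{B\sqrt\ell}\;\omega_F\Big(\sqrt{s\log(p/s)/n}\Big).$$

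By Lemma 5(i), this matches Corollary 2 up to powers of $\log n$ whenever $B$, $1/\kappa$ and $1/\phi_{\min}(2s)$ are bounded.

Next consider all estimators
$$\check\beta\in\arg\min_\beta\ \mathcal L(y-X\beta)+\check\lambda\|\beta\|_1,\qquad\check\lambda>0, \tag{4.2}$$
where $\mathcal L:\mathbb R^n\to\mathbb R$ is convex, invariant under permutations, and invariant under adding constants. The class includes rank estimators. It also includes the least squares, square-root, Huber, quantile and Chebyshev estimators with a free intercept. With $N=n$, put
$$N_k(t)=\#\{l>k:\ e_{(k)}-e_{(l)}<t\},\qquad V(t)=\max_{1\le k<n}\frac{N_k(t)}{\sqrt{n\,(k\wedge(n-k))}}.$$

**Theorem 5 (Lower Bound for Penalized Convex Estimators).** *Let $n$ and $s$ be powers of two with $C\ell^3\le s\le n$. Let the regressors be the $n-1$ nonconstant Walsh functions, so that $B=\kappa=1$. For every $t>0$ there is an $s$-sparse $\beta_0$ for which the following holds with probability at least $1-1/n$, for any $F$ and with $r=0$. If*
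$$V(2t)<\frac{c_0\,s}{\ell^2\sqrt n},$$
*then $\|\check\beta-\beta_0\|_1\ge t$ simultaneously for all estimators (4.2).*

Thus $\mathcal L$ and $\check\lambda$ may depend on $F$ and on the data. Suppose also that the penalty dominates the score, as in (1.2): $\check\lambda\ge2\|X'a\|_\infty$ for some $a\in\partial\mathcal L(e)$. Then $\delta=\check\beta-\beta_0$ obeys $\|\delta_{T^c}\|_1\le3\|\delta_T\|_1$, and the conclusion implies $\|\delta\|_{2,n}\ge t/(4\sqrt s)$.

**Corollary 3.** *In Theorem 5, the bound $\|\check\beta-\beta_0\|_1\ge t$ holds with probability at least $1-3/n$ for:*

*(i) $t=c_0s^2/(n\ell^4)$, if $F$ is standard exponential and $s\le\sqrt n$;*

*(ii) $t=c_\nu(s^2/(n\ell^5))^{1/\nu}$, if $F=t(\nu)$ and $s^2\ge C_\nu n\ell^5$.*

These values match the last two rows of the table. For exponential errors and $s=\sqrt n$, no estimator (4.2) whose penalty dominates the score improves on $\sqrt{s/n}$ by more than logarithms, although $\omega_F(\sqrt{s/n})\asymp s/n$. So both tails are needed in Theorem 2. We make no claim here about polynomial-time estimators outside (4.2).

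### 4.3. A Second-Step Estimator

In this subsection $\mathrm Ee_i=0$ and $\mathrm Ee_i^2=\sigma^2\in(0,\infty)$, and we work in the setting of [5]. That is, $f=X\beta_0+r$, $c_s=\|r\|_n$ and $\mathbb E_n[x_{ij}^2]=1$. Centering and boundedness are not required. The dictionary and $\beta_0$ may differ from those used for (1.3).

Split the sample at random into halves $I_1,I_2$. Call $g\in\mathbb R^n$ *cross-fitted* if its restriction to $I_k$ depends only on the split and on the responses outside $I_k$.

Let $\widetilde\beta$ be any estimator and $\widehat\sigma=\|y-X\widetilde\beta\|_n$. Let $\bar\sigma$ be the least power of two that is at least $2\widehat\sigma$, with $\bar\sigma=1$ if $\widehat\sigma=0$. Put $\gamma=\sqrt{\log(4p/\alpha)/n}$. Let $y^k$ equal $g$ on $I_k$ and $y$ elsewhere, and define, with a fixed rule for ties,
$$b^k\in\arg\min_\beta\ \tfrac12\|y^k-X\beta\|_n^2+96\bar\sigma\gamma\|\beta\|_1,$$
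$$\Sigma=\sum_{k=1}^2\Big(2\bar\sigma\gamma\|\widetilde\beta-b^k\|_1+\bar\sigma\sqrt{6/(\alpha n)}\,\|(Xb^k-g)1_{I_k}\|_n\Big).$$
Set $\widehat f=g$ if $\|y-g\|_n^2\le\widehat\sigma^2+2\Sigma$, and $\widehat f=X\widetilde\beta$ otherwise.

**Theorem 6 (Performance of the Second Step).** *Let $g$ be cross-fitted, and let*
$$\mathcal E=\{\sigma/2\le\widehat\sigma\le2\sigma,\ \max_j\mathbb E_n[x_{ij}^2e_i^2]\le4\sigma^2\}.$$
*With probability at least $P(\mathcal E)-2\alpha$, we have both $\|\widehat f-f\|_n\le\|g-f\|_n$ and*
$$\|\widehat f-f\|_n^2\le2\|X\widetilde\beta-f\|_n^2+C\Big(\sigma\gamma\|\widetilde\beta-\beta_0\|_1+c_s^2+\sigma^2\gamma^2L^2+\frac{\sigma^2}{\alpha n}\Big).$$

We apply this with $\widetilde\beta$ the full-sample $\sqrt{\text{LASSO}}$. On $I_k$, we take for $g$ the quasi-range fit from the other half, with the mean residual on that half as intercept. Let $h_1,h_2$ be the errors of the two quasi-range fits. Section 4.1 applies to both.

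**Corollary 4.** *Fix $\alpha$ and $c\in(1,2]$. Suppose, as in [5], that $\max_j\mathbb E_n[x_{ij}^8]$ and $\mathrm E(e_i/\sigma)^8$ are bounded and that $\lambda_0\lesssim n\gamma$. Suppose also that $c_s=o(\sigma)$ and $\gamma\sqrt s/\kappa_{\bar c}\to0$. Outside an event of probability $3\alpha+o(1)$, whenever (1.2) holds,*
$$\|\widehat f-f\|_n\lesssim\min\Big\{c_s+\frac{\sigma}{\kappa_{\bar c}}\sqrt{\frac{s\log(2p)}n},\ \ h_1\vee h_2+c_\infty+\frac\sigma{\sqrt n}\Big\}.$$

The first entry is the bound of [5] for estimating $f$. It contains no factor $B$ or $\ell$.

### 4.4. Extreme Cases: Discrete Noise and Unbounded Variance

In [5], exact recovery is proved for $\sigma=0$. Here it holds under noise of any magnitude.

**Theorem 7 (Exact Recovery).** *Let Condition AS hold with $r=0$. Suppose that $F$ has bounded support, and that each endpoint of the support has mass at least $C\ell^2\rho^2$. Then $\widehat\beta=\beta_0$ on $\mathcal A$.*

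**Theorem 8 (Student Errors).** *Let Condition AS hold with $r=0$ and $F=t(\nu)$, $0<\nu\le2$. Put $\bar\rho=\ell^{3/2}\rho$. If $\ell\rho\le c_\nu$, then on $\mathcal A$,*
$$h\le C_\nu\big(\bar\rho+(M\bar\rho)^{2/\nu}/M\big).$$

For $\nu=2$ the bound of [5] has a smaller power of $\log n$. For Cauchy errors (1.2) does not give consistency, while Theorem 8 does so for $s$ up to $n^{2/3}$, apart from logarithms.

## 5. Computation

Let $S_k(u)$ be the sum of the $k$ largest entries of $(u_i)_{i\in I}$. Put $\Delta_k=k^{-1/2}-(k+1)^{-1/2}$. Summation by parts gives
$$D(u)=\sum_{k<N}b_kS_k(u)+a_NS_N(u),\qquad b_k=\Delta_k+\Delta_{N-k}>0. \tag{5.1}$$
Since $S_k(u)=\min_q\{kq+\sum_{i\in I}(u_i-q)_+\}$ and $S_N$ is linear, (1.3) is a linear program with $O(N^2+p)$ variables. We have not optimized the constants, and we report no simulations.

## Appendix A. Probability Inequalities

A *window* is a set $\{i_k:k_1<k\le k_2\}$ of observations with consecutive error ranks. Each window is a uniformly random subset of its size. The first lemma uses Maurey's sampling argument [18], in the manner of margin bounds [21] and of results on subsampled designs [20].

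**Lemma 1.** *With probability at least $1-\alpha$, for all windows $W$, all $\delta\ne0$, $z\in\mathbb R$ and $t>0$,*
$$\#\{i\in W:x_i'\delta>z-t\}\ge\tfrac12|W|\,\mathbb P_n(x_i'\delta\ge z)-\big\lceil8B^2\|\delta\|_1^2\ell/t^2\big\rceil\ell_p .$$

*Proof.* Let $K=\lceil8B^2\|\delta\|_1^2\ell/t^2\rceil$. Draw $K$ independent indices $j$ with probabilities $|\delta_j|/\|\delta\|_1$. Let $\bar\delta$ be the average of the corresponding coordinate vectors, each multiplied by $\|\delta\|_1\operatorname{sign}(\delta_j)$. By Hoeffding's inequality,
$$P(|x_i'(\bar\delta-\delta)|\ge t/2)\le2e^{-\ell}<1/n.$$
So some realization has $\max_i|x_i'(\bar\delta-\delta)|<t/2$. For it, $E=\{i:x_i'\bar\delta\ge z-t/2\}$ satisfies
$$\{i:x_i'\delta\ge z\}\subset E\subset\{i:x_i'\delta>z-t\}.$$
The set $E$ is a superlevel set of a sum of $K$ signed columns. There are at most $(2p)^K(n+1)$ such sets.

For fixed $E$ and fixed ranks, $Z=|W\cap E|$ is hypergeometric. By comparison with sampling with replacement [13, Theorem 4], $\mathrm Ee^{-Z}\le e^{-\mathrm EZ/2}$. Hence $P(Z\le \mathrm EZ/2-K\ell_p)\le e^{-K\ell_p}$. A union bound gives a total failure probability of at most
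$$n^2(n+1)\sum_{K\ge1}\big(\alpha/(4n^3)\big)^K\le\alpha.\qquad\square$$

**Lemma 2.** *Let $G_N$ be the empirical distribution function of $(U_i)_{i\in I}$, and let $\epsilon=5\sqrt{\ell/n}$. With probability at least $1-2\alpha$,*
$$|\sqrt{G_N(u)}-\sqrt u|\le\epsilon\quad\text{and}\quad|\sqrt{1-G_N(u)}-\sqrt{1-u}|\le\epsilon\qquad\text{for all }u\in[0,1],$$
*and $U_i\wedge(1-U_i)\ge1/(2n^2)$ for all $i\in I$.*

*Proof.* The Kullback–Leibler divergence between Bernoulli laws with means $v$ and $u$ is at least $(\sqrt v-\sqrt u)^2$. By Chernoff's bound, each of the two deviations at a fixed $u$ exceeds $x$ with probability at most $2e^{-Nx^2}$. Take $x^2=\log(4N/\alpha)/N\le2\ell/N$ and a union bound over $u=k/N$. Monotonicity extends the bounds to all $u$, with error $x+N^{-1/2}\le\epsilon$. The last assertion fails with probability at most $1/n\le\alpha$. $\square$

Since $\ell_p\ge2\ell$, we have $\epsilon\le4\rho$. Let $u_k$ denote either the $k$th smallest $U_i$ or one minus the $k$th largest. Lemma 2 gives
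$$|\sqrt{u_k}-\sqrt{k/N}|\le\epsilon,\qquad\text{and so}\qquad u_k\ge k/(4N)\ \text{ for }k\ge100\ell. \tag{A.1}$$

## Appendix B. Technical Lemmas

For $w\in\mathbb R^n$ put $R(w)=D(e+w)-\sum_ka_k(e+w)_{i_k}$. By (5.1),
$$R(w)=\sum_{k<N}b_kR_k(w),\qquad R_k(w)=S_k(e+w)-\sum_{l\le k}(e+w)_{i_l}\ge0 .$$
Thus $R_k(w)$ is the largest gain in the sum of $e+w$ obtained by exchanging observations of rank at most $k$ for equally many of rank above $k$.

Let $n_k(t)$ be the number of $j$ with $1\le j\le k\wedge(N-k)$ and $e_{(k-j+1)}-e_{(k+j)}<t$. These $j$ form an initial segment. Define
$$\Gamma(t)=\sum_{k<N}b_kn_k(t).$$
Both $R$ and $\Gamma$ are unchanged if we negate $e$ and $w$ and reverse the ranks. We call this *reflection*.

**Lemma 3.** *(i) $R(r)\le2c_\infty\Gamma(2c_\infty)$.*

*(ii) On $\mathcal A$, $\Gamma(t)\le2\ell\sqrt n\,(H(t)+2\epsilon)$.*

*(iii) Let $t>0$ and $2m\le N$, and let $d$ be $e_{(m)}-e_{(2m)}$ or its reflection. Then $\Gamma(t)\ge\frac{\sqrt m}{96}\min(1,t/d)-1$.*

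*Proof.* (i) An exchange of $j$ observations gains at most
$$\sum_{l\le j}\{2c_\infty-(e_{(k-l+1)}-e_{(k+l)})\}.$$
At most $n_k(2c_\infty)$ of these terms are positive, and each is at most $2c_\infty$.

(ii) Let $k\le N/2$, $j=n_k(t)\ge1$ and $z=e_{(k-j+1)}$. At most $k-j$ errors in $I$ exceed $z$, and at least $k+j$ exceed $z-t$. The triangle inequality in $L_2$ gives $|\sqrt{F_t(E)}-\sqrt{F(E)}|\le H(t)$ for any Borel set $E$. So Lemma 2 yields
$$j/\sqrt k\le\sqrt{k+j}-\sqrt{k-j}\le\sqrt N(H(t)+2\epsilon).$$
Multiply the resulting bound on $j$ by $b_k\le k^{-3/2}$ and sum. The terms with $k>N/2$ follow by reflection.

(iii) By reflection take $d=e_{(m)}-e_{(2m)}$. Put $j=\lfloor(m/8)\min(1,t/d)\rfloor$. The claim is trivial if $j=0$. Otherwise consider the ranks $m+j-1\le k\le2m-j$, of which there are at least $3m/4$. Their gaps $e_{(k-j+1)}-e_{(k+j)}$ sum to at most $2jd\le mt/4$. So at least $m/2$ of them have $n_k(t)\ge j$. Each has $b_k\ge1/(6m^{3/2})$, which gives $\Gamma(t)\ge j/(12\sqrt m)$. $\square$

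The next lemma supplies the curvature. Its second part takes the place of a small-ball condition. A perturbation that is large on few observations moves some of them to extreme ranks, where the weights $a_k$ are large.

**Lemma 4.** *Let $v=-X\delta$. Suppose that $\theta>0$, $\theta\ge16c_\infty$, $0<\eta\le1/2$, and*
$$\mathbb P_n(v_i\ge z+\theta)\ge\eta,\qquad\mathbb P_n(v_i\le z)\ge1/2 .$$
*Put $j_0=528B^2\|\delta\|_1^2\ell\ell_p/(\eta\theta^2)$. On $\mathcal A$:*

*(i) $R(r+v)\ge\frac{\eta\theta}{16}\big(\Gamma(\theta/8)-4\sqrt{j_0}\big)$.*

*(ii) If integers $m,k_0$ satisfy $8j_0\le m\le N/2$, $\eta m/4\le k_0\le m/4$ and $e_{(k_0)}-e_{(2m)}<\theta/8$, then*
$$R(r+v)\ge\frac{\eta\theta m}{640\sqrt{k_0}}.$$

*Proof.* Call $i$ *high* if $v_i>z+3\theta/4$, and *low* if $v_i<z+\theta/4$. The hypotheses imply $\theta\le2B\|\delta\|_1$. Apply Lemma 1 to $\pm\delta$ with $t=\theta/4$. Its subtracted term is at most $\eta j_0/4$. So a window of length $j$ contains at least
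$$\eta j/2-\eta j_0/4\ \text{ high observations}\quad\text{and}\quad j/4-\eta j_0/4\ \text{ low observations}. \tag{B.1}$$
Exchanging a low observation for a high one, when their errors differ by less than $\theta/8$, gains at least $\theta/2-2c_\infty-\theta/8\ge\theta/4$.

(i) Let $j=n_k(\theta/8)\ge j_0$. By (B.1), the ranks $(k-j,k]$ contain at least $\eta j/4$ low observations, and the ranks $(k,k+j]$ contain at least $\eta j/4$ high ones. Hence $R_k(r+v)\ge\eta\theta j/16$. The indices $k$ with $n_k(\theta/8)<j_0$ contribute to $\Gamma(\theta/8)$ at most
$$2\sum_{k\ge1}\Delta_k(k\wedge\lfloor j_0\rfloor)=2\sum_{l\le j_0}l^{-1/2}\le4\sqrt{j_0}.$$

(ii) We have $k_0\ge2\eta j_0$. So the ranks $(k_0,2k_0]$ contain at least $k_0/8\ge\eta m/32$ low observations. The ranks $(m,2m]$ contain at least $\eta m/4$ high ones. Thus $R_k(r+v)\ge\eta\theta m/128$ for $2k_0\le k<4k_0$. The corresponding $b_k$ sum to at least $(2k_0)^{-1/2}-(4k_0)^{-1/2}\ge1/(5\sqrt{k_0})$. $\square$

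The last lemma collects facts about log-concave laws. Relations between the Hellinger modulus and quantiles, like part (ii), appear in [7, 8, 25]. We include a proof of the form we need.

**Lemma 5.** *Let $F$ have a log-concave density $\varphi$, and let $J=\varphi\circ F^{-1}$.*

*(i) $H$ is continuous and even, and is strictly increasing on $\{t\ge0:H(t)<\sqrt2\}$. If $K\ge1$ and $Ku<1$, then $\omega_F(Ku)\le4K^2\omega_F(u)$.*

*(ii) If $\varphi$ is symmetric and $n^{-1/2}\le\xi\le1/4$, then some $\tau\in[\xi^2,1/2]$ satisfies $\sqrt\tau/J(\tau)\le\sqrt\ell\,\omega_F(3\xi)/\xi$.*

*(iii) If $H(2t)<1/2$ and $|u|\le t$, then $\mathrm{KL}\big(F_u\,\|\,(F_t+F_{-t})/2\big)\le9H^2(2t)$.*

*Proof.* (i) The affinity $A(t)=1-H^2(t)/2$ is continuous and even, and it is log-concave by Prékopa's theorem [19]. Also $A(0)=1$ and $A(t)<1$ for $t\ne0$. This gives the monotonicity, and $A(kt)\le A(t)^k$ for $k\ge1$. Hence $H^2(kt)\ge\min\{kH^2(t)/2,1\}$. Take $t=\omega_F(u)$ and $k=4K^2$.

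(ii) The function $J$ is concave [6], because $J'=(\log\varphi)'\circ F^{-1}$. So $0\le J'(u)\le J(u)/u$ for almost every $u\le1/2$. Let $\tau$ maximize $J(u)/\sqrt u$ on $[\xi^2,1/2]$, with maximum $K$. Let $q_-<q_+$ be the quantiles of orders $\xi^2$ and $1-\xi^2$. Then
$$\int_{q_-}^{q_+}\big((\sqrt\varphi)'\big)^2=\tfrac12\int_{\xi^2}^{1/2}(J')^2\le K^2\ell/2,\qquad (\sqrt F)'\le K/2\ \text{ on }[q_-,q_+].$$
Put $t=\xi/(K\sqrt\ell)$. The second bound gives $F(q_-+t)\le9\xi^2/4$. Split the integral of $(\sqrt{\varphi(x+t)}-\sqrt{\varphi(x)})^2$ at $q_-$ and $q_+-t$. Using Cauchy–Schwarz on the middle part,
$$H^2(t)\le t^2K^2\ell/2+2(\xi^2+9\xi^2/4)=7\xi^2 .$$
So $t\le\omega_F(3\xi)$, which is the claim.

(iii) Suppose that $\varphi(z)>2\max\{\varphi(x-t),\varphi(x+t)\}$ for some $z\in[x-t,x+t]$. Log-concavity gives $\varphi(y+x+t-z)\le\varphi(y)/2$ for $y\ge z$. So $P(e_1\ge x+t)\le P(e_1\ge z)/2$, and likewise on the left. Then $F(x+t)-F(x-t)\ge1/2$. This is impossible, since the total variation distance between $F$ and $F_{2t}$ is at most $H(2t)<1/2$.

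Thus the density $\varphi_u$ of $F_u$ is at most $4\bar\varphi$, where $\bar\varphi$ is the density of the mixture. Therefore
$$\mathrm{KL}\le\int(\varphi_u-\bar\varphi)^2/\bar\varphi\le9\int(\sqrt{\varphi_u}-\sqrt{\bar\varphi})^2\le9H^2(2t).$$
The last step uses convexity of the squared Hellinger distance. $\square$

## Appendix C. Proof of Section 3

**Proof of Theorem 1.** Since $a_{N+1-k}=-a_k$, the $j$th score equals
$$\sum_{k\le N/2}a_k(x_{i_kj}-x_{i_{N+1-k}j}).$$
Given the unordered pairs $\{i_k,i_{N+1-k}\}$, the terms have independent symmetric signs. Their squares sum to at most $4B^2\ell$. By Hoeffding's inequality, $P(\Lambda>\lambda/4)\le2p\,e^{-9\ell_p/8}\le\alpha$. $\square$

## Appendix D. Proofs of Section 4

**Proof of Theorems 2 and 3.** Work on $\mathcal A$. Let $\delta=\widehat\beta-\beta_0$ and $v=-X\delta$. Since $\sigma_m(t)\le\sigma_m$, the bound (4.1) follows from Theorem 3(a). In Steps 1–4 the constants $C$ do not depend on $C_1$.

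*Step 1: basic inequality.* We have
$$D(y-X\widehat\beta)-D(y-X\beta_0)=R(r+v)-R(r)+\sum_ka_kv_{i_k}.$$
The last sum is at least $-\lambda\|\delta\|_1/4$. Optimality and (2.1) give
$$R(r+v)+\tfrac14\lambda\|\delta\|_1\le\tfrac32\lambda Lh+R(r). \tag{D.1}$$
For $r=0$ this proves the $\ell_1$ bound.

We may now assume $h>16\sqrt\ell\,c_\infty$. Put $\Xi=\sqrt{n\ell}\,\zeta h$. Then $\frac32\lambda Lh\le18\Xi$. By Lemma 3(i) and (ii),
$$R(r)\le4c_\infty\ell\sqrt n\,(H(2c_\infty)+8\rho)\le3\Xi.$$
Hence
$$R(r+v)\le21\,\Xi,\qquad B\sqrt{\ell\ell_p}\,\|\delta\|_1\le7\,\Xi . \tag{D.2}$$

*Step 2: choice of a level.* Let $z$ be a median of $v_1,\dots,v_n$. The regressors are centered, so $\sum_i(v_i-z)^2\ge nh^2$. Since $\sum_{k\le n}1/k\le\ell$, there is a $k$ for which the $k$th largest $|v_i-z|$, call it $\theta$, satisfies $k\theta^2\ge nh^2/\ell$.

At least half of these $k$ deviations have the same sign. By reflection we may take it to be positive. Then $\eta=\mathbb P_n(v_i\ge z+\theta)\le1/2$ satisfies
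$$\eta\theta^2\ge h^2/(2\ell),\qquad16c_\infty\le h/\sqrt\ell\le\theta\le2B\|\delta\|_1\le Mh. \tag{D.3}$$

So Lemma 4 applies. By (D.2) and (D.3),
$$1\le\eta j_0\le C\,\Xi^2/\theta^2,\qquad j_0\le Cn\ell^2\zeta^2,\qquad\eta\theta\sqrt{j_0}\le C\,\Xi.$$
In particular $m\ge8j_0$ if $C_1$ is large. Lemmas 4(i) and 3(iii) now give
$$\eta\theta\sqrt m\,\min(1,\theta/d)\le C\,\Xi, \tag{D.4}$$
where $d$ is $e_{(m)}-e_{(2m)}$ or its reflection.

*Step 3: part (a).* Put $\bar d=\sqrt{m/n}\,\sigma_m(\theta)$, so that $\bar d\ge g_{m,m}\ge d$. We claim that
$$\eta\theta^2\sqrt m\le C\,\bar d\,\Xi. \tag{D.5}$$
If $\theta<32\bar d$, this follows from (D.4).

Otherwise let $k_0=\lceil\max\{\eta m/4,\ 100m\bar d^2/\theta^2\}\rceil$. Then $k_0\le m/8+1\le m/4$. The definition of $\bar d$ gives
$$\min(g_{k_0,m},\theta)\le\bar d\sqrt{m/k_0}\le\theta/10,$$
so $g_{k_0,m}<\theta/8$. Lemma 4(ii) and (D.2) yield $\eta\theta m\le C\sqrt{k_0}\,\Xi$.

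The maximum defining $k_0$ is at least one, so $k_0$ is at most twice that maximum. If the first entry attains it, then $\theta\sqrt{\eta m}\le C\,\Xi$. By (D.3) this forces $m\le Cn\ell^2\zeta^2$, which is excluded for large $C_1$. So the second entry attains it, and (D.5) follows.

Combining (D.5) with (D.3) gives $h\le C\ell^{3/2}\zeta\sigma_m(\theta)\le C\ell^{3/2}\zeta\sigma_m(Mh)$.

*Step 4: part (b).* Take the smaller of the two values of $d$ in (D.4). By (D.3), $\eta\theta\ge h/(2\ell M)$. If $\theta\ge d$, then (D.4) forces $m\le Cn\ell^3\zeta^2M^2$, which is excluded. So $\theta<d$, and (D.5) holds with $d$ in place of $\bar d$. This gives (b). $\square$

**Proof of Corollary 1 and Theorem 7.** Take $m=\lceil C_1n\ell^2\zeta^2\rceil$. The hypotheses ensure $m\le N/2$, and (A.1) gives $u_{2m}\le Cm/n$.

Under Theorem 7, the $2m$ largest errors then equal the upper endpoint, and the $2m$ smallest equal the lower one. So $\sigma_m=0$, $h=0$, and $\|\widehat\beta-\beta_0\|_1\le6Lh=0$.

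Under Corollary 1, $g_{k,m}\le C_Fm/n$, so $\sigma_m\le C_F\ell\zeta$. Bounded variation of the density $\varphi$ gives $H^2(t)\le\int|\varphi(x-t)-\varphi(x)|\,dx\le C_Ft$. Thus $\zeta^2\le\rho^2+C_Fc_\infty$, and (4.1) gives the claim. $\square$

**Proof of Corollary 2.** Let $\xi=K\ell\zeta$, with $K$ a large universal constant. For small $c_0$ we have $\xi\le1/4$. Take $\tau$ from Lemma 5(ii) and $m=\lfloor\tau N/8\rfloor$. Then $m\ge\tau N/16$, so $m$ is admissible in Theorem 2. Also $u_{2m}\le\tau$ by (A.1).

Concavity gives $J(u)\ge uJ(\tau)/\tau$ for $u\le\tau$. In each tail, the gap between the $k$th and $2m$th extreme errors is therefore at most
$$\int_{u_k}^\tau\frac{du}{J(u)}\le\frac{\tau}{J(\tau)}\log(\tau/u_k).$$
For $k\ge100\ell$, the logarithm is at most $\log(64m/k)$. For smaller $k$ it is at most $2\ell$, and $m\ge\ell^3$. In both cases $\sqrt{k/m}\,\log(\tau/u_k)\le C$. Hence
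$$\sigma_m\le C\sqrt\tau/J(\tau)\le C\sqrt\ell\,\omega_F(3\xi)/\xi.$$
By (4.1) and Lemma 5(i), $h\le C\ell^3\omega_F(\zeta)+16\sqrt\ell\,c_\infty$. Finally, $\omega_F(\zeta)=\omega_F(\rho)\vee2c_\infty$. $\square$

**Proof of Theorem 4.** Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor\ge64$ columns, and consider supports with one column in each block. A greedy choice gives at least $q^s/(2^sq^{s/2})\ge q^{s/3}$ supports that differ pairwise in more than $s/2$ blocks. Their number $\mathcal N$ satisfies
$$\log\mathcal N\ge\max\{\log4,\ (s/4)\log(p/s)\}.$$

Choose $t>0$ with $H(2t)=\frac1{12}\sqrt{s\log(p/s)/n}$. On each support, place coefficients $\pm t/(B\sqrt{2s\ell})$. With random signs, Hoeffding's inequality gives $P(\max_i|x_i'\beta|>t)\le2ne^{-\ell}<1$. So the signs can be fixed to make $\max_i|x_i'\beta|\le t$. Any two of the resulting vectors are at prediction distance at least $t\sqrt{\phi_{\min}(2s)}/(B\sqrt{2\ell})$.

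By Lemma 5(iii), each of the $\mathcal N$ data distributions has divergence at most $9nH^2(2t)\le\frac14\log\mathcal N$ from one common product law. By Fano's inequality, every test among them errs with average probability at least $1/4$. Lemma 5(i) gives $t\ge c_0\,\omega_F(\sqrt{s\log(p/s)/n})$, which completes the proof. $\square$

**Proof of Theorem 5.** We use a large signal, as in the bias bounds of [2]. It is sparse both in the dictionary and among the observations, like the combs of [12].

*Step 1: the signal.* Index the observations by binary strings of length $\log_2n$. Choose $q$ with $K\ell^{3/2}\le2^q<2K\ell^{3/2}$, where $K$ is a large universal constant. The hypothesis on $s$ allows $4^q\le s$. Split the first $\log_2s$ bits as $(u,u',u'')$, with $u$ and $u'$ of length $q$. Let
$$S=\{u\cdot u'=1 \bmod 2,\ u''=0\},\qquad\eta=|S|/n\le4^q/s .$$

Write $1_S=\eta+X\beta^*$. Since $1_S$ depends on $\log_2s$ bits, $\beta^*$ is $s$-sparse. The Walsh coefficients of $(-1)^{u\cdot u'}$ have $\ell_1$-norm $2^q$, and those of $1\{u''=0\}$ have $\ell_1$-norm one. These norms multiply over disjoint sets of bits, so
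$$\|\beta^*\|_1\ge(2^q-1)/2-\eta\ge2^{q-2}.$$
Let $\beta_0$ be a positive multiple of $\beta^*$ whose nonzero entries have modulus at least $t$.

Put $w_k=\sqrt{k\wedge(n-k)}$. Apply Bernstein's inequality for sampling without replacement to the first $k$ ranks or to their complement. With probability at least $1-1/n$,
$$|S\cap\{i_1,\dots,i_k\}|-\eta k\le C(w_k\sqrt{\eta\ell}+\ell)\qquad\text{for all }k. \tag{D.6}$$

*Step 2: optimality conditions.* Assume (D.6), and suppose some estimator (4.2) has $\|\check\beta-\beta_0\|_1<t$. Then $\check\beta$ has the signs of $\beta_0$ on the support of $\beta_0$.

Let $\check e=e-X(\check\beta-\beta_0)$. There is $a\in\partial\mathcal L(\check e)/\check\lambda$ with $X'a\in\partial\|\check\beta\|_1$. Invariance under constants gives $\sum_ia_i=0$. By Parseval's identity and the agreement of signs,
$$\|a\|_2\le1,\qquad\sum_{i\in S}a_i=\|\beta^*\|_1\ge2^{q-2}.$$
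The subgradient inequality applied to a transposition gives $(a_i-a_j)(\check e_i-\check e_j)\ge0$. So one ordering makes both $a$ and $\check e$ nonincreasing. Let $E_k$ be its first $k$ elements.

*Step 3: conclusion.* Since $\|\check e-e\|_\infty<t$, every $i\in E_k$ has $e_i>e_{(k)}-2t$. So $E_k$ lies within the first $k+N_k(2t)$ error ranks. By (D.6), for $1\le k<n$,
$$|S\cap E_k|-\eta k\le C(\eta N_k(2t)+\ell w_k)\le Zw_k,\qquad Z:=C(\eta\sqrt n\,V(2t)+\ell).$$
Summing by parts twice and using Cauchy–Schwarz,
$$\sum_{i\in S}a_i=\sum_{k<n}(a_{(k)}-a_{(k+1)})(|S\cap E_k|-\eta k)\le Z\sum_{k\le n}a_{(k)}(w_k-w_{k-1})\le Z\sqrt{2\ell}.$$
Hence $2^q\le C\,4^q\sqrt{n\ell}\,V(2t)/s+C\ell^{3/2}$. For large $K$ this gives $V(2t)\ge c_0s/(\ell^2\sqrt n)$. $\square$

**Proof of Corollary 3.** Use Lemma 2 with $\alpha=1/n$, and write $\bar F=1-F$.

(i) Let $t\le1$. We have $\bar F(x-t)\le e^t\bar F(x)$. So for $k\le n/2$,
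$$\sqrt{k+N_k(t)}-\sqrt k\le C(t\sqrt k+\sqrt\ell).$$
We also have $H^2(t)\le t$. So for $k>n/2$,
$$\sqrt{n-k}-\sqrt{n-k-N_k(t)}\le\sqrt n(\sqrt t+2\epsilon).$$
Together these give $V(t)\le C(\sqrt t+\ell/\sqrt n)$.

(ii) Let $t\ge1$. We have $\bar F(x-t)\le C_\nu t^\nu\bar F(x)$, so $N_k(t)\le C_\nu t^\nu(k+\ell)$. Also $N_k(t)\le n-k$. Use the geometric mean of these bounds for $k\le n/2$, and the second bound for $k>n/2$. This gives $V(t)\le C_\nu\sqrt{\ell t^\nu}$.

In each case the stated $t$ meets the hypothesis of Theorem 5, after enlarging the constant in $s\ge C\ell^3$ if needed. $\square$

**Proof of Theorem 6.** Condition on the split.

*Step 1: validity of $\Sigma$.* We use the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ from [9]. For independent centered $\xi_i$ it gives
$$\mathrm E\exp\Big(t\sum\xi_i-\frac{t^2}6\sum\xi_i^2-\frac{t^2}3\sum\mathrm E\xi_i^2\Big)\le1.$$
Take $\xi_i=\pm x_{ij}e_i1\{i\in I_k\}$ and $t=\gamma/\sigma$. On $\mathcal E$, except with probability $4pe^{-n\gamma^2}=\alpha$,
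$$\|\mathbb E_n[x_ie_i1\{i\in I_k\}]\|_\infty\le2\sigma\gamma,\qquad k=1,2. \tag{D.7}$$

On $\mathcal E$, the value $\bar\sigma$ is one of the three powers of two in $[\sigma,8\sigma)$. For each fixed value, $(Xb^k-g)1_{I_k}$ is independent of the errors in $I_k$. Six applications of Chebyshev's inequality show that, except with probability $\alpha$,
$$|\langle e,(Xb^k-g)1_{I_k}\rangle_n|\le\sigma\sqrt{6/(\alpha n)}\,\|(Xb^k-g)1_{I_k}\|_n,\qquad k=1,2.$$
On $I_k$, write $X\widetilde\beta-g=X(\widetilde\beta-b^k)+(Xb^k-g)$. The two bounds give $|\langle e,X\widetilde\beta-g\rangle_n|\le\Sigma$.

Put $G=\|g-f\|_n$. We have the identity
$$\|y-g\|_n^2-\widehat\sigma^2=G^2-\|X\widetilde\beta-f\|_n^2+2\langle e,X\widetilde\beta-g\rangle_n .$$
If $g$ is rejected, then $\|X\widetilde\beta-f\|_n<G$ and both claims hold. If it is accepted, the first claim is trivial and
$$G^2\le\|X\widetilde\beta-f\|_n^2+4\Sigma. \tag{D.8}$$

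*Step 2: size of $\Sigma$.* Let $\lambda'=96\bar\sigma\gamma$ and $\delta=b^k-\beta_0$. We have $y^k=X\beta_0+w+e1_{I_k^c}$, where $w=r+(g-f)1_{I_k}$. The first-order condition for $b^k$, together with (2.1) and (D.7), gives
$$\|\delta\|_{2,n}^2+\tfrac14\lambda'\|\delta\|_1\le W\|\delta\|_{2,n},\qquad W:=G+c_s+\tfrac32\lambda'L .$$
So $\|\delta\|_{2,n}\le W$, $\lambda'\|\delta\|_1\le W^2$ and $\|(Xb^k-g)1_{I_k}\|_n\le2W$. Each of the two summands of $\Sigma$ is therefore at most
$$2\bar\sigma\gamma\|\widetilde\beta-\beta_0\|_1+\frac{W^2}{48}+\frac{W^2}{96}+\frac{576\,\bar\sigma^2}{\alpha n}.$$
The terms in $W$ contribute to $4\Sigma$ at most $W^2/4\le G^2/2+(c_s+\frac32\lambda'L)^2/2$. Substitute in (D.8) and move $G^2/2$ to the left. $\square$

**Proof of Corollary 4.** When (1.2) holds, $\|X\widetilde\beta-f\|_n=o_P(\sigma)$, so $\widehat\sigma/\sigma\to1$ in probability. Symmetrization and Cauchy–Schwarz give
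$$\mathrm E\max_j|\mathbb E_n[x_{ij}^2(e_i^2-\sigma^2)]|\le C\sqrt{\log(2p)/n}\,\max_j(\mathbb E_n[x_{ij}^8])^{1/4}(\mathrm Ee_i^8)^{1/4}=o(\sigma^2).$$
So the probability that (1.2) holds and $\mathcal E$ fails tends to zero. Since $\bar c\ge3$, we have $L\le\sqrt s/\kappa_{\bar c}$. Theorem 6 and (1.2) now give the first entry.

Except with probability $\alpha$, both half-sample means of the errors are at most $C\sigma/\sqrt{\alpha n}$ in modulus. Then $\|g-f\|_n\le C(h_1\vee h_2+c_\infty+\sigma/\sqrt{\alpha n})$, which gives the second entry. $\square$

**Proof of Theorem 8.** Take $m=\lfloor N/4\rfloor$. By (A.1), $g_{m,m}\le C_\nu$, and $g_{k,m}\le C_\nu(n/k)^{1/\nu}$ for $k\ge100\ell$. For these $k$ use $\min(g,t)\le g^{\nu/2}t^{1-\nu/2}$. For smaller $k$ use the truncation. This gives
$$\sigma_m(t)\le C_\nu\big(1+t^{1-\nu/2}+t\sqrt{\ell/n}\big).$$
Since $M\sqrt{\ell/n}\le14\rho$, Theorem 3(a) yields
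$$h\le C_\nu\bar\rho\,\big(1+(Mh)^{1-\nu/2}+\rho h\big).$$
As $\bar\rho\rho\le(\ell\rho)^2$, the last term can be moved to the left when $c_\nu$ is small. So either $h\le C_\nu\bar\rho$ or $Mh\le C_\nu(M\bar\rho)^{2/\nu}$. $\square$
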